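\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\prox}{prox}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{A Tangent Plane Proof for\\ Optimization Induced Equilibrium Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xie et al.\ proved that every equilibrium of a deep Optimization Induced Equilibrium Network (OptEq) solves a cyclic inclusion governed by a sum of Moreau envelopes. Their proof, like the shorter one that can be assembled from the literature, rests on convex duality. We show that no duality theorem is needed. A layer with a skip connection is a gradient step on a convex function. The tangent plane of this function at the layer's input, raised by an explicit constant, supports the required envelope at the layer's output. Verifying this takes two inequalities and one completed square, and summing over the layers gives the theorem, under its original hypotheses and together with its converse. We also give a short proof of the wide limit of deep OptEq, with an error bound of optimal order.
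\end{abstract}

\section{Introduction}

An equilibrium model computes its features by solving a fixed point equation \cite{bai2019}. To understand these features, one would like to know what they optimize. Fixed points of networks have been related to variational inequalities \cite{cp2020} and to monotone inclusions \cite{wk2020}. \citet{xie2021} introduced an architecture, OptEq, for which the underlying convex functions are explicit. Their main theorem \cite[Thm.~2]{xie2021} says that an equilibrium of deep OptEq satisfies $0\in\partial\Phi(\tilde z)+(I-P)\tilde z$. Here $P$ is a cyclic shift, and $\Phi$ is a sum of Moreau envelopes of convex functions whose proximal operators are the units of the network.

Two classical facts stand behind this result. The first is the theorem of \citet{moreau1965} that a nonexpansive gradient of a convex function is a proximal operator. \citet{hup1989} made the corresponding function explicit by deconvolution, \citet{bc2010} gave a short proof through conjugate calculus, and \citet{gn2020} treated nonconvex penalties. Applications close to ours include gradient step denoisers \cite{hurault2022} and proximal compositions \cite{combettes2022}. The second fact is that averaging a proximal operator with the identity gives the proximal operator of a scaled envelope \cite[Sec.~6.7]{beck2017}. Quoting both facts makes the theorem quick to prove, but only because they contain all of its difficulty.

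In this paper we quote neither. We prove one inequality that yields both at once for the layers of OptEq, using only definitions and first-order calculus. Our contributions are the following.
\begin{itemize}
\item We give a self-contained proof of the main theorem of \cite{xie2021}, including its one layer and two layer cases. We keep the same explicit objectives, and allow nonsmooth activations, rectangular or singular weights of norm up to one, and every skip parameter $\alpha\in(0,1]$.
\item We prove the limit theorem of \cite{xie2021} for $\alpha\to0$ by a single recursion, which also gives an explicit $O(\alpha)$ error.
\end{itemize}
Theorems 1--3 and Corollary 1 are numbered as in \cite{xie2021}. The appendix of that paper also studies the convergence of iterative solvers and of training. Those are separate questions, which we do not address.

\section{Optimization Induced Equilibrium Networks}

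\subsection{Preliminaries and Notations}

We work in Euclidean space and write $q(z)=\frac12\|z\|^2$. Let $F$ take values in $\R\cup\{+\infty\}$. We write $r\in\partial F(p)$ when $F(p)$ is finite and $F(y)\ge F(p)+\ip{r,y-p}$ for all $y$. The conjugate, the proximal operator and the Moreau envelope with parameter $t\ge0$ are
\[
\begin{gathered}
F^*(y)=\sup_v\{\ip{y,v}-F(v)\},\qquad
\prox_F(u)=\operatorname*{argmin}_y\{F(y)+q(y-u)\},\\
M_F^t(z)=\inf_s\{F(z-ts)+t\,q(s)\}.
\end{gathered}
\]
For $t>0$, the substitution $y=z-ts$ gives the usual form $\inf_y\{F(y)+q(z-y)/t\}$. Our form also covers $M_F^0=F$, which is needed when $\alpha=1$.

Recall that a differentiable function with a monotone gradient is convex and lies above its tangent planes, as one sees by restricting it to a line. We also use the implication
\begin{equation}\label{eq:prox}
u-p\in\partial F(p)\quad\Longrightarrow\quad p=\prox_F(u),\ \text{the minimizer being unique.}
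\end{equation}
Indeed, adding $q(y-u)$ to the subgradient inequality gives $F(y)+q(y-u)\ge F(p)+q(p-u)+q(y-p)$.

\subsection{One Layer OptEq}

All the convex analysis in this paper is contained in the next statement.

\begin{lemma}[Raised Tangent Plane]\label{lem:plane}
Let $\psi:\R^m\to\R$ be differentiable, and suppose that $\psi$ and $h=q-\psi$ are convex. Then $\varphi=\psi^*-q$ is proper, convex and lower semi-continuous (l.s.c.). Moreover, for $u\in\R^m$, $r=\nabla h(u)$ and $\alpha\in[0,1]$,
\begin{equation}\label{eq:plane}
M_\varphi^{1-\alpha}(z)\ \ge\ h(u)+\ip{r,z-u}+\alpha\,q(r)\qquad\text{for all }z,
\end{equation}
with equality at $z=u-\alpha r$. In particular, $r\in\partial M_\varphi^{1-\alpha}(u-\alpha r)$.
\end{lemma}

The idea is that $\varphi$ is a supremum of translates of $h$, the envelope is an infimum of translates of $\varphi$, and at $z=u-\alpha r$ the same vector $r$ is optimal in both. This proof and all the others are given in full in Appendix~\ref{app}. The case $\alpha=1$ describes a single unit of the network.

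\begin{assumption}\label{asm:sigma}
The activation $\sigma:\R\to\R$ is nondecreasing and $L_\sigma$-Lipschitz.
\end{assumption}

The input $x$ of the network is fixed throughout, so we abbreviate the injected term $Ux+b$ to $c$. Activations act entrywise.

\begin{theorem}[A Unit Is a Proximal Operator]\label{thm:one}
Let Assumption~\ref{asm:sigma} hold, let $W\in\R^{n\times m}$ and $c\in\R^n$, and let $\mu>0$ satisfy $\mu\ge L_\sigma\|W\|_2^2$. Put
\[
g(z)=\frac1\mu W^\top\sigma(Wz+c),\qquad
\psi(z)=\frac1\mu\sum_{j=1}^n\int_0^{(Wz+c)_j}\sigma(\tau)\,d\tau,\qquad
\varphi=\psi^*-q.
\]
Then $\varphi$ is proper, convex and l.s.c., and $g=\prox_\varphi$. The fixed points of $g$ are exactly the minimizers of $\varphi$.
\end{theorem}

\subsection{Deep OptEq}

Fix $\alpha\in(0,1]$, weights $W_l\in\R^{n_l\times m}$ and vectors $c_l=U_lx+b_l$ for $l=1,\dots,L$. The units and layers of deep OptEq are
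\[
g_l(z)=W_l^\top\sigma(W_lz+c_l),\qquad f_l(z)=\alpha g_l(z)+(1-\alpha)z,
\]
and the model solves $z=f_L\circ\cdots\circ f_1(z)$. Collect the outputs of the layers in $\tilde z=(z_1,\dots,z_L)$, set $z_0=z_L$, and let $P\tilde z=(z_0,\dots,z_{L-1})$. Then $\tilde z$ is an \emph{equilibrium} when
\begin{equation}\label{eq:cycle}
z_l=f_l(z_{l-1}),\qquad l=1,\dots,L.
\end{equation}
These are the block rows of the equation
$\tilde z=\alpha\widetilde W^\top\sigma(\widetilde WP\tilde z+\tilde c)+(1-\alpha)P\tilde z$
used in \cite{xie2021}, where $\widetilde W=\operatorname{diag}(W_1,\dots,W_L)$ and $\tilde c=(c_1,\dots,c_L)$.

\section{Recover the Optimization Problem from Tangent Planes}

We now state the main theorem, with the normalization of \cite{xie2021}.

\begin{assumption}\label{asm:weights}
Assumption~\ref{asm:sigma} holds with $L_\sigma=1$, and $\|W_l\|_2\le1$ for every $l$.
\end{assumption}

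Let $\psi_l$ and $\varphi_l$ be the functions of Theorem~\ref{thm:one} for $W_l$, $c_l$ and $\mu=1$. Thus $\varphi_l$ is convex and $\prox_{\varphi_l}=g_l$. With $h_l=q-\psi_l$, each layer is a gradient step:
\begin{equation}\label{eq:step}
f_l(u)=u-\alpha\nabla h_l(u).
\end{equation}
Its output is therefore the point of contact in Lemma~\ref{lem:plane}.

\begin{theorem}[The Inclusion Solved by Deep OptEq]\label{thm:main}
Under Assumption~\ref{asm:weights}, the function
\[
\Phi(\tilde z)=\sum_{l=1}^L\alpha M_{\varphi_l}^{1-\alpha}(z_l)
\]
is convex, and $\tilde z$ is an equilibrium if and only if
\begin{equation}\label{eq:main}
0\in\partial\Phi(\tilde z)+(I-P)\tilde z.
\end{equation}
\end{theorem}

The ``only if'' part is the statement in \cite{xie2021}.

\begin{remark}\label{rem:any}
Theorem~\ref{thm:main} holds equally for any proper convex functions $\varphi_l$ with $\prox_{\varphi_l}=g_l$.
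\end{remark}

For two layers, $I-P$ is the gradient of a convex quadratic, so Eq.(\ref{eq:main}) is an optimality condition.

\begin{corollary}\label{cor:two}
Under Assumption~\ref{asm:weights} with $L=2$, every equilibrium minimizes
\[
\alpha M_{\varphi_1}^{1-\alpha}(z_1)+\alpha M_{\varphi_2}^{1-\alpha}(z_2)+\tfrac12\|z_1-z_2\|^2.
\]
\end{corollary}

For arbitrary depth, a minimization problem appears as $\alpha\to0$.

\begin{theorem}[Wide Limit of Deep OptEq]\label{thm:wide}
Let Assumption~\ref{asm:weights} hold and suppose that $\delta=1-\min_l\|W_l\|_2^2>0$. The problem
\begin{equation}\label{eq:wide}
\min_{x_1,\dots,x_L,y}\ \sum_{l=1}^L\Big(\varphi_l(x_l)+\tfrac12\|x_l-y\|^2\Big)
\end{equation}
has a unique minimizer, whose last entry $y^*$ is the unique solution of $Ly=\sum_lg_l(y)$. For each $\alpha\in(0,1]$ there is a unique equilibrium $\tilde z(\alpha)$, and
\[
\max_l\|z_l(\alpha)-y^*\|\le\alpha\Big(1+\frac1\delta\Big)S,
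\qquad\text{where}\quad
S=\sum_{l=1}^L\Big\|\sum_{j=1}^l\big(y^*-g_j(y^*)\big)\Big\|.
\]
In particular, every block tends to $y^*$ as $\alpha\to0$.
\end{theorem}

The convergence is \cite[Thm.~3]{xie2021}, and an earlier result for general nonexpansive maps is due to \citet[Thm.~2.8]{bcc2013}. Our proof reads Eqs.(\ref{eq:cycle})--(\ref{eq:step}) as a cycle of the incremental gradient method, and borrows the shifted comparison points that \citet{mkr2020} use for random reshuffling. The order $\alpha$ is optimal whenever $S>0$, since $(z_{l-1}(\alpha)-z_l(\alpha))/\alpha$ tends to $y^*-g_l(y^*)$, which is then nonzero for some $l$.

\section{Comparison with Previous Proofs}

The shortest earlier route to Theorem~\ref{thm:main} that we know combines \cite[Thm.~2.1, (i)$\Rightarrow$(v)]{bc2010} with the formula for the proximal operator of an envelope \cite[Sec.~6.7]{beck2017}. Table~\ref{tab} lists what this route and the original proof depend on. The duality between smoothness and strong convexity has a short proof of its own \cite{zhou2018}, but that proof also passes through biconjugation, as well as cocoercivity.

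\begin{table}[ht]
\centering\small
\caption{Ingredients of three proofs of Theorem~\ref{thm:main}.}\label{tab}
\begin{tabular}{p{0.15\linewidth}p{0.37\linewidth}p{0.37\linewidth}}
\toprule
Proof & The unit is a proximal operator & The skip connection gives an envelope\\
\midrule
Original \cite{xie2021}
& Duality of smoothness and strong convexity; inversion of subgradients by conjugation
& A second proximal characterization, on the product space; conjugate of a sum as an infimal convolution\\
\addlinespace
From \cite{bc2010,beck2017}
& Biconjugation (twice); conjugate of a sum; Moreau decomposition; gradient of an envelope
& Formula for the proximal operator of an envelope; optimality condition for proximal points\\
\addlinespace
This paper
& One test point and one tangent plane
& One completed square, in the same chain of inequalities\\
\bottomrule
\end{tabular}
\end{table}

Our proof of Theorem~\ref{thm:main} uses the conjugate only through its definition. It needs no separation theorem, no existence theorem for minimizers and no differentiability of envelopes, because every extremal point it uses is written down.

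The ingredients have a history. The convexity of $q-\psi$ is Moreau's condition \cite{moreau1965} and is also the first step in \cite{bc2010}. Eq.(\ref{eq:deconv}) below is the deconvolution formula of \cite{hup1989}. For $\alpha=1$ and $z$ in the range of $\nabla\psi$, Eq.(\ref{eq:plane}) is a form of the standard lower bound for smooth convex functions \cite[Thm.~2.1.5]{nesterov2018}. That the slope $r$ stays constant along the segment $u-\alpha r$ is familiar from the characteristics of Hamilton--Jacobi equations \cite[Sec.~3.3]{evans2010}. What we add is to evaluate the deconvolution and the envelope together, at one vector, so that the intermediate theorems in Table~\ref{tab} are no longer needed.

\section{Conclusions}

Each layer of deep OptEq moves its input to the point where a raised tangent plane touches a Moreau envelope. The input minus the output is therefore a subgradient of the scaled envelope at the output. Writing this down for every layer of a closed cycle gives the main theorem of \cite{xie2021}.

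\appendix
\section*{Appendix}

\section{Proofs for the Recovery of the Optimization Problem}\label{app}

The first three subsections form the complete proof of the main theorem.

\subsection{Proof of Lemma~\ref{lem:plane}}

\begin{proof}
For $v=y+w$ we have $\ip{y,v}-\psi(v)-q(y)=h(y+w)-q(w)$. Hence
\begin{equation}\label{eq:deconv}
\varphi(y)=\sup_w\{h(y+w)-q(w)\}.
\end{equation}
As a supremum of continuous convex functions of $y$, the function $\varphi$ is convex and l.s.c.

Put $t=1-\alpha$. Choose $w=r$ in Eq.(\ref{eq:deconv}), and then bound $h$ by its tangent plane at $u$. For all $z$ and $s$,
\[
\begin{aligned}
\varphi(z-ts)+t\,q(s)
&\ge h(z-ts+r)-q(r)+t\,q(s)\\
&\ge h(u)+\ip{r,\,z-ts+r-u}-q(r)+t\,q(s)\\
&=h(u)+\ip{r,z-u}+\alpha\,q(r)+t\,q(s-r).
\end{aligned}
\]
Taking the infimum over $s$ gives Eq.(\ref{eq:plane}).

Now let $z=u-\alpha r$ and $s=r$, so that $y=z-ts$ equals $u-r=\nabla\psi(u)$. The concave function $v\mapsto\ip{y,v}-\psi(v)$ is stationary, hence maximal, at $v=u$, that is, at $w=r$. So the first inequality is an equality. So is the second, because $z-ts+r=u$. Since $q(s-r)=0$, equality holds in Eq.(\ref{eq:plane}). In particular $\varphi(y)$ is finite, so $\varphi$ is proper.
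\end{proof}

\subsection{Proof for Theorem~\ref{thm:one}}

\begin{proof}
The chain rule gives $\nabla\psi=g$. Given $u$ and $v$, Assumption~\ref{asm:sigma} provides a diagonal matrix $D$ with entries in $[0,L_\sigma]$ such that $\sigma(Wu+c)-\sigma(Wv+c)=DW(u-v)$. Thus
\begin{equation}\label{eq:secant}
g(u)-g(v)=A(u-v),\qquad A=\tfrac1\mu W^\top DW,\qquad
0\preceq A\preceq\tfrac{L_\sigma\|W\|_2^2}{\mu}I\preceq I.
\end{equation}
So $g$ and $I-g$ are monotone, and $\psi$ and $q-\psi$ are convex. Lemma~\ref{lem:plane} shows that $\varphi$ is proper, convex and l.s.c., and with $\alpha=1$ it gives $u-g(u)\in\partial\varphi(g(u))$. By Eq.(\ref{eq:prox}), $g=\prox_\varphi$.

If $g(u)=u$, this inclusion reads $0\in\partial\varphi(u)$, so $u$ minimizes $\varphi$. Conversely, $0\in\partial\varphi(u)$ gives $u=\prox_\varphi(u)=g(u)$ by Eq.(\ref{eq:prox}).
\end{proof}

\subsection{Proof for Theorem~\ref{thm:main}}

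\begin{proof}
Each envelope is the infimum over $s$ of a function jointly convex in $(z,s)$, so $\Phi$ is convex. We have just seen that Lemma~\ref{lem:plane} applies to each $\psi_l$. Together with Eq.(\ref{eq:step}), it gives
\begin{equation}\label{eq:layer}
u-f_l(u)\in\partial\big(\alpha M_{\varphi_l}^{1-\alpha}\big)\big(f_l(u)\big)\qquad\text{for all }u.
\end{equation}
Given $\tilde z$, let $\tilde p=(f_1(z_0),\dots,f_L(z_{L-1}))$. Taking $u=z_{l-1}$ and adding the $L$ subgradient inequalities, we obtain
\[
P\tilde z-\tilde p\in\partial\Phi(\tilde p).
\]
If $\tilde z$ is an equilibrium, then $\tilde p=\tilde z$ and this is Eq.(\ref{eq:main}). Conversely, if Eq.(\ref{eq:main}) holds, then Eq.(\ref{eq:prox}) shows that $\tilde z$ and $\tilde p$ both equal $\prox_\Phi(P\tilde z)$, so $\tilde z$ is an equilibrium.
\end{proof}

\subsection{Proof for Remark~\ref{rem:any}}

\begin{proof}
It suffices to recover Eq.(\ref{eq:layer}). Let $p=\prox_{\varphi_l}(u)$, $r=u-p$ and $t=1-\alpha$. Compare $p$ with $p+\tau(y-p)$ in the proximal problem. For $0<\tau\le1$, convexity gives
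\[
0\le\tau\big(\varphi_l(y)-\varphi_l(p)-\ip{r,y-p}\big)+\tau^2q(y-p).
\]
Dividing by $\tau$ and letting $\tau\to0$ shows that $r\in\partial\varphi_l(p)$. Hence
\[
\varphi_l(z-ts)+t\,q(s)\ge\varphi_l(p)+\ip{r,z-p}-t\,q(r)+t\,q(s-r),
\]
with equality at $s=r$ and $z=p+tr=f_l(u)$. So $r\in\partial M_{\varphi_l}^{t}(f_l(u))$, and multiplying by $\alpha$ gives Eq.(\ref{eq:layer}).
\end{proof}

\subsection{Proof for Corollary~\ref{cor:two}}

\begin{proof}
At an equilibrium $\tilde z$, the convex function $q(z_1-z_2)$ has gradient $(I-P)\tilde z$, while $\Phi$ has the subgradient $-(I-P)\tilde z$. When the two supporting inequalities are added, the linear terms cancel. Hence $\tilde z$ minimizes the sum.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:wide}}

\begin{proof}
By Eq.(\ref{eq:secant}), $g_l$ is $\|W_l\|_2^2$-Lipschitz and $\nabla h_l=I-g_l$ is $1$-Lipschitz. So $f_l$ is Lipschitz with constant $\kappa_l=1-\alpha(1-\|W_l\|_2^2)\le1$, and $\prod_l\kappa_l\le1-\alpha\delta$. Both $f_L\circ\cdots\circ f_1$ and $\frac1L\sum_lg_l$ are therefore contractions. The first gives a unique equilibrium $\tilde z(\alpha)$. The second has a unique fixed point $y^*$, which is the unique zero of $\sum_l\nabla h_l$.

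Lemma~\ref{lem:plane} with $\alpha=0$ gives $M_{\varphi_l}^1=h_l$. Hence, for fixed $y$, the minimum in Eq.(\ref{eq:wide}) is $\sum_lh_l(y)$, and by Theorem~\ref{thm:one} it is attained only at $x_l=g_l(y)$. The convex function $\sum_lh_l$ is minimized only at $y^*$. This proves the assertion about Eq.(\ref{eq:wide}).

For the estimate, put $a_l=\sum_{j=1}^l\nabla h_j(y^*)$ and $y_l=y^*-\alpha a_l$. Since $a_0=a_L=0$, we may read indices modulo $L$, and $S=\sum_{l=1}^L\|a_l\|$. From $y_l=y_{l-1}-\alpha\nabla h_l(y^*)$ and Eq.(\ref{eq:step}),
\[
\|f_l(y_{l-1})-y_l\|=\alpha\|\nabla h_l(y_{l-1})-\nabla h_l(y^*)\|\le\alpha^2\|a_{l-1}\|.
\]
So $e_l=\|z_l(\alpha)-y_l\|$ satisfies $e_l\le\kappa_le_{l-1}+\alpha^2\|a_{l-1}\|$. Applying this once around the cycle gives
\[
e_l\le(1-\alpha\delta)e_l+\alpha^2S,\qquad\text{that is,}\qquad e_l\le\alpha S/\delta.
\]
Finally, $\|z_l(\alpha)-y^*\|\le e_l+\alpha\|a_l\|\le\alpha(1+1/\delta)S$.
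\end{proof}

\end{document}
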